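\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pl}{pl_{\lambda_n}}
\newcommand{\hth}{\hat\theta_n}
\newcommand{\tth}{\tilde\theta_n}
\newcommand{\sth}{\theta_n^{\ast}}
\newcommand{\Io}{\tilde I_0}
\newcommand{\lo}{\tilde\ell_0}
\newcommand{\en}{\varepsilon_n}

\title{A Short Proof of the Second Order Validity\\ of the Penalized Profile Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized profile sampler draws the Euclidean parameter of a
semiparametric model from a density proportional to a prior times the
profiled penalized likelihood. Cheng and Kosorok showed that its
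distribution function is normal up to an error
$O_P(n^{1/2}\lambda_n^2)$, where $\lambda_n$ is the smoothing parameter.
We give a short, self-contained proof of this theorem from their
assumptions. It consists of one inequality for increments of the profile
likelihood and one integral, which is split along a level set of the
likelihood. The proof gives the same rate in total variation with any
polynomial weight, so the approximations of the distribution, the moments
and the quantiles all come from a single estimate.
\end{abstract}

\section{Introduction}
Consider a semiparametric model with log-density $\ell_{\theta,\eta}$. The
parameter of interest $\theta$ ranges over a compact set
$\Theta\subset\R^d$. The nuisance parameter $\eta$ ranges over a set
$\mathcal H$ of functions on a compact subset $\mathcal Z$ of the line,
each with finite Sobolev seminorm
\[
J(\eta)=\Bigl(\int_{\mathcal Z}\eta^{(k)}(z)^2\,dz\Bigr)^{1/2},
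\]
where $k\ge1$ is fixed. Let $\Pn$ be the empirical distribution of $n$
independent observations from $P=P_{\theta_0,\eta_0}$. The penalized
profile likelihood is defined by
\begin{equation}\label{pl}
\log\pl(\theta)=n\max_{\eta\in\mathcal H}
\bigl\{\Pn\ell_{\theta,\eta}-\lambda_n^2J^2(\eta)\bigr\}.
\end{equation}
We write $\hat\eta_\theta$ for the maximizer in (\ref{pl}) and $\hth$ for
the maximizer of $\pl$. The smoothing parameter may depend on the data,
and it is always assumed to satisfy
\begin{equation}\label{smooth}
\lambda_n=o_P(n^{-1/4}),\qquad \lambda_n^{-1}=O_P(n^{k/(2k+1)}).
\end{equation}
Given a prior density $\rho$ on $\Theta$, the penalized profile sampler
draws from the distribution $\Pi_n$ with density proportional to
$\rho(\theta)\pl(\theta)$.

The profile sampler without a penalty is due to Lee, Kosorok and Fine
\cite{lkf}, who proved its first order validity. Cheng and Kosorok
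developed the second order theory in \cite{cka,ckb} and carried it to the
penalized case in \cite{ck}. The central result there, theorem~5, says
that the distribution function of $\Pi_n$ is within
$O_P(n^{1/2}\lambda_n^2)$ of that of $N(\hth,(n\Io)^{-1})$, where $\Io$ is
the efficient information. Their proof starts from two no-bias lemmas of
\cite{ckb}. It expands $\hth$ by means of a penalized score equation,
expands the profile likelihood about $\theta_0$, and recenters. It then
splits the posterior at a shrinking radius. The outer part is treated with
a lemma of \cite{cka}, and the inner part is divided into cases according
to the size of $\lambda_n$.

Later work on normal approximation of posteriors starts from other
hypotheses. Miller \cite{mi} has a concise general theorem, but it assumes
a quadratic expansion with cubic remainder on a fixed neighborhood and
gives no rate. Finite sample bounds are obtained in \cite{as} for profile
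estimators and in \cite{ks} for Laplace approximations. For marginal
posteriors, with a prior on the nuisance parameter as well, rates are
given in \cite{ps,ycd} and, by Stein's method, in \cite{ro}. We know of no
earlier proof of the theorem of \cite{ck} under its own hypotheses other
than that of its authors.

The purpose of this paper is to give a simpler proof. It has three steps.
\begin{itemize}
\item[1] \emph{Increments.} Between any two consistent sequences $s$ and
$t$, the log-profile likelihood has the same increment as a fixed
quadratic, up to an error that carries the factor $\|t-s\|$. The claim is
symmetric in $s$ and $t$, so only a lower bound has to be proved. It
yields the expansions of both $\hth$ and $\log\pl$, with no score equation
and no differentiation of the penalty.
\item[2] \emph{Localization.} We work on the set where the likelihood
ratio or its Gaussian approximation is not exponentially small in
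$\sqrt n$. Every sequence in this set is consistent, so the expansion
holds uniformly on it. Off the set, both functions are negligible by
definition. This removes the tail lemma, the tuning of the radius and the
division into cases.
\item[3] \emph{Integration.} One pointwise bound is integrated against a
polynomial weight. The results on distributions, moments and quantiles are
read off from it.
\end{itemize}

Several ingredients are classical. Bounding increments of a profile
likelihood along least favorable submodels is the sandwich method of
Murphy and van der Vaart \cite{mv99,mv00}, which \cite{ck} also uses.
Locating an estimator by comparing it with the maximizer of a quadratic is
familiar from \cite[theorem~5.23]{vdv}, and the gain from a Lipschitz
error bound is well known in optimization \cite[section~4.4]{bs}. Gaussian
domination and polynomially weighted total variation appear in
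\cite{by,ch}. The threshold $e^{-\sqrt n}$ occurs in the tail lemma of
\cite{ck}. What we add is the symmetric form of the increment bound and
the use of the level set as the domain of the expansion.

Section~2 contains the background and assumptions. The results are stated
in section~3. Section~4 recalls the two examples of \cite{ck}, and
section~5 mentions open questions. The proofs are in section~6. They use
no result from \cite{ck,cka,ckb}.

\section{Preliminaries}
\subsection{Least favorable submodels}
The true value $\theta_0$ is interior to $\Theta$. The efficient score
$\lo$ is the score for $\theta$ minus its projection on the closed span of
the nuisance scores, and $\Io=P\lo\lo^T$ is positive definite. For
$(t,\theta,\eta)$ near $(\theta_0,\theta_0,\eta_0)$ we are given
$\eta_t(\theta,\eta)\in\mathcal H$ with $\eta_\theta(\theta,\eta)=\eta$,
and we put
\[
\ell(t,\theta,\eta)=\ell_{t,\eta_t(\theta,\eta)}.
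\]
Dots denote derivatives in $t$, and $\dot\ell_\theta$ is the derivative of
$\dot\ell$ in $\theta$. The submodel is least favorable, that is,
$\dot\ell(\theta_0,\theta_0,\eta_0)=\lo$.

Two properties of the submodel are used in \cite{ck} without being listed
among the assumptions, and we record them here. The first is that the
information identities hold:
\begin{equation}\label{info}
P\lo=0,\qquad P\ddot\ell(\theta_0,\theta_0,\eta_0)=-\Io,\qquad
P\dot\ell_\theta(\theta_0,\theta_0,\eta_0)=0.
\end{equation}
They express the usual regularity that
$\int e^{\ell(t,\theta,\eta_0)}=1$ may be differentiated twice under the
integral sign. For the third identity, note that the $\theta$-derivative
of $\ell(\theta_0,\theta,\eta_0)$ at $\theta_0$ is a nuisance score and
hence orthogonal to $\lo$. In \cite{ck} these identities enter through the
no-bias conditions and the expansion of the score equation.

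The second property is that the submodel does not inflate the penalty:
\begin{equation}\label{pen}
|J(\eta_t(\theta,\eta))-J(\eta)|\lesssim\|t-\theta\|\,(1+J(\eta)).
\end{equation}
The proofs of theorem~4 and lemma~6 in \cite{ck} take
$\eta_t(\theta,\eta)=\eta+(\theta-t)^Th_0$, where the components of $h_0$
have finite seminorm $J$. In that case (\ref{pen}) follows from the
triangle inequality.

\subsection{Notation}
Let $\Gn=\sqrt n(\Pn-P)$, and let $\phi_d$ and $\Phi_d$ be the standard
normal density and distribution function on $\R^d$, with $\Phi=\Phi_1$.
The symbol $\lesssim$ hides a nonrandom factor free of $n$. Inequalities
between vectors are coordinatewise. A \emph{random sequence} is a sequence
of $\Theta$-valued measurable functions of the data, and it is
\emph{consistent} if it tends to $\theta_0$ in probability. For random
$b_n\ge0$, $Y_n=O_P(b_n)$ means that $\|Y_n\|\le K_nb_n$ with probability
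tending to one, for some $K_n$ bounded in probability. As usual, the
estimators are taken to be measurable and $\pl(\theta)$ to be jointly
measurable in the data and $\theta$. We set
\[
\en=n^{1/2}\lambda_n^2,\qquad
\Delta_n(\theta)=n^{-1}\{\log\pl(\theta)-\log\pl(\hth)\}\le0 .
\]
Condition (\ref{smooth}) gives
\begin{equation}\label{orders}
\en=o_P(1),\qquad n^{-1/2}\le n^{-k/(2k+1)}=O_P(\lambda_n),\qquad
n^{-1/2}=O_P(\en).
\end{equation}

\subsection{Main Assumptions}
Neighborhoods in $\mathcal H$ refer to a metric $d(\cdot,\cdot)$. We keep
the labels of \cite{ck}. Assumptions R1 and E1 are required for every
consistent random sequence $\tth$.
\begin{itemize}
\item[R1:] $d(\hat\eta_{\tth},\eta_0)+\lambda_nJ(\hat\eta_{\tth})
=O_P(\lambda_n+\|\tth-\theta_0\|)$.
\item[S1:] On a neighborhood of $(\theta_0,\theta_0,\eta_0)$, the
derivatives
$\partial^{l+m}\ell(t,\theta,\eta)/\partial t^l\partial\theta^m$ exist and
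are bounded in norm by a $P$-integrable function $F$, for $(l,m)=(0,0)$,
$(1,0)$, $(2,0)$, $(3,0)$, $(1,1)$, $(1,2)$, $(2,1)$.
\item[S2:] For $\eta$ near $\eta_0$,
\begin{align*}
P\dot\ell(\theta_0,\theta_0,\eta)&=O(d^2(\eta,\eta_0)),\\
P\dot\ell_\theta(\theta_0,\theta_0,\eta)
-P\dot\ell_\theta(\theta_0,\theta_0,\eta_0)&=O(d(\eta,\eta_0)),\\
P\ddot\ell(\theta_0,\theta_0,\eta)
-P\ddot\ell(\theta_0,\theta_0,\eta_0)&=O(d(\eta,\eta_0)).
\end{align*}
\item[E1:] The empirical process satisfies
\begin{align*}
\Gn\{\dot\ell(\theta_0,\theta_0,\hat\eta_{\tth})-\lo\}
&=O_P\bigl(n^{1/(4k+2)}(\lambda_n+\|\tth-\theta_0\|)\bigr),\\
\Gn\dot\ell_\theta(\theta_0,\theta_0,\hat\eta_{\tth})&=O_P(1),\\
\Gn\ddot\ell(\theta_0,\tth,\hat\eta_{\tth})&=O_P(1).
\end{align*}
\end{itemize}

Assumptions R1, S1 and S2 are those of \cite{ck}, and E1 is a part of
theirs. We do not need their Glivenko--Cantelli condition on the third
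derivative, and we need the condition on $\dot\ell_\theta$ only with
second argument $\theta_0$. They state E1 for $\tth=\hth+o_P(1)$, which is
the same class of sequences because $\hth$ is consistent in every result
below.

\section{Main Results and Implications}
Condition (\ref{smooth}) and the assumptions of section~2 are in force
from now on. We begin with the expansions of the estimator and of the
profile likelihood.

\begin{theorem}\label{expand}
Let $\hth$ be consistent. Then
\begin{equation}\label{mle}
\sqrt n(\hth-\theta_0)=\sqrt n\,\Io^{-1}\Pn\lo+O_P(n^{1/2}\lambda_n^2).
\end{equation}
For every consistent random sequence $\tth$, with $w_n=\|\tth-\hth\|$,
\begin{equation}\label{quad}
\log\pl(\tth)=\log\pl(\hth)-\frac n2(\tth-\hth)^T\Io(\tth-\hth)
+O_P(n\lambda_n^2w_n+nw_n^3).
\end{equation}
\end{theorem}

\begin{remark}
This is theorem~4 of \cite{ck}, whose remainder has the further terms
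$n\lambda_nw_n^2+n^{1/2}\lambda_n^2$. Consistency of $\hth$ is implicit
there. In the remaining results it follows from (\ref{ident}) below,
because $\Delta_n(\hth)=0$.
\end{remark}

We now state the main theorem. Let $\pi_n$ be the density of
$u=\sqrt n\,\Io^{1/2}(\theta-\hth)$ when $\theta$ is drawn from $\Pi_n$.

\begin{theorem}\label{main}
Suppose that, for every random sequence $\tth$,
\begin{equation}\label{ident}
\Delta_n(\tth)=o_P(1)\quad\text{implies}\quad\tth=\theta_0+o_P(1).
\end{equation}
Let the prior density $\rho$ be Lipschitz near $\theta_0$, with
$\rho(\theta_0)>0$. Then for every fixed $m\ge0$,
\begin{equation}\label{tv}
\int_{\R^d}(1+\|u\|)^m\,|\pi_n(u)-\phi_d(u)|\,du=O_P(n^{1/2}\lambda_n^2).
\end{equation}
In particular,
\begin{equation}\label{cdf}
\sup_{\xi\in\R^d}\Bigl|\Pi_n\bigl(\sqrt n\,\Io^{1/2}(\theta-\hth)\le\xi\bigr)
-\Phi_d(\xi)\Bigr|=O_P(n^{1/2}\lambda_n^2).
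\end{equation}
\end{theorem}

\begin{corollary}\label{moments}
Under the assumptions of theorem~\ref{main}, the mean and covariance
matrix of $\Pi_n$ satisfy
\[
E_{\Pi_n}(\theta)=\hth+O_P(\lambda_n^2),\qquad
\{n\operatorname{Var}_{\Pi_n}(\theta)\}^{-1}=\Io+O_P(n^{1/2}\lambda_n^2).
\]
\end{corollary}

\begin{remark}
Statement (\ref{cdf}) is theorem~5 of \cite{ck}, where $\rho$ is
continuously differentiable near $\theta_0$. Corollary~\ref{moments} is
their corollary~3.
\end{remark}

\begin{remark}
In \cite{ck} the term $\lambda_n^2J^2(\eta)$ is subtracted from the
averaged log-likelihood in the definition, as in (\ref{pl}), but from the
summed log-likelihood in some later displays. Both readings are covered.
The penalty enters our proof only through the upper bound (\ref{penbd}),
so its weight in (\ref{pl}) may be anything in $[0,\lambda_n^2]$, with the
assumptions referring to the corresponding maximizers.
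\end{remark}

We turn to quantiles. Fix $0<\alpha<1$ and let $\kappa_{n\alpha}$ be a
random vector with $\Pi_n(\sqrt n(\theta-\hth)\le\kappa_{n\alpha})=\alpha$.
Write $T_n=\sqrt n(\hth-\theta_0)$, and let $G$ be the distribution
function of $N(0,\Io^{-1})$.

\begin{theorem}\label{quant}
Let the assumptions of theorem~\ref{main} hold.
\begin{itemize}
\item[(i)] We have $G(\kappa_{n\alpha})=\alpha+O_P(\en)$. If $d=1$, then
$\kappa_{n\alpha}=\Io^{-1/2}\Phi^{-1}(\alpha)+O_P(\en)$.
\item[(ii)] Suppose that $P$ is not purely atomic and, if $d>1$, that
$\kappa_{n\alpha}$ is chosen to converge in probability to a constant.
Then for all large $n$ there is a function $\hat\kappa_{n\alpha}$ of the
data with $P(T_n\le\hat\kappa_{n\alpha})=\alpha$ and
$\hat\kappa_{n\alpha}-\kappa_{n\alpha}=O_P(\en)$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) is theorem~6 of \cite{ck} without its third moment condition.
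The proof there also uses our two provisos: it invokes an absolutely
continuous component, and it ties $\kappa_{n\alpha}$ to a fixed normal
quantile. Neither proviso can simply be omitted. On a finite sample space,
only countably many levels $\alpha$ can be attained. For the second, let
$d=2$, let $\Io$ be the identity and fix $\delta>0$. Whenever
$\Pi_n(\sqrt n(\theta-\hth)\le T_n+(\delta,\delta))<\alpha$, one may choose
$\kappa_{n\alpha}\ge T_n+(\delta,\delta)$. Any
$\hat\kappa_{n\alpha}=\kappa_{n\alpha}+o_P(1)$ then satisfies
\[
\liminf_nP(T_n\le\hat\kappa_{n\alpha})\ge
P\{\Phi(N_1+\delta)\Phi(N_2+\delta)<\alpha\}
\]
for independent standard normal $N_1,N_2$. As $\delta\downarrow0$ the
right side tends to $\alpha-\alpha\log\alpha>\alpha$.
\end{remark}

\begin{remark}
Here and in \cite{ck}, $\hat\kappa_{n\alpha}$ depends on the unknown $P$.
Thus (ii) is not a bound on the coverage error of the credible set, and
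the second order information lies in (i) and (\ref{mle}). These two
statements also justify the particular choice made in \cite{ck}. For
instance, let $d=1$ and let $\lo$ have a continuous law with finite third
moment. Let $c_n$ be an $\alpha$-quantile of $S_n=\sqrt n\,\Io^{-1}\Pn\lo$.
The Berry--Esseen theorem gives
$c_n=\Io^{-1/2}\Phi^{-1}(\alpha)+O(n^{-1/2})$, so
$\hat\kappa_{n\alpha}=c_n+T_n-S_n$ has both properties in (ii).
\end{remark}

\section{Examples}
Both examples of \cite{ck} are binary regressions with scalar $\theta$,
\[
P(Y=1\mid W,Z,C)=\Psi(\theta W+\eta(Z)-C).
\]
In semiparametric logistic regression, $\Psi$ is the logistic function and
$C=0$. In the partly linear normal model with current status data,
$\Psi=\Phi$, the censoring time is $C$, and the observed status is $1-Y$.
Let $\omega$ be the value of $(\Psi')^2/\{\Psi(1-\Psi)\}$ at the true
linear predictor. The submodel is
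$\eta_t(\theta,\eta)=\eta+(\theta-t)h_0$, with
\[
h_0(z)=E(\omega W\mid Z=z)/E(\omega\mid Z=z).
\]
It stays in the Sobolev class only if $J(h_0)<\infty$, and then
(\ref{pen}) holds. Given the covariates, the first derivative of the
log-likelihood in the linear predictor has mean $0$ and variance $\omega$,
and the second has mean $-\omega$. Hence, at the true parameter,
\[
P\dot\ell=0,\qquad P\ddot\ell=-E\{\omega(W-h_0(Z))^2\}=-\Io,\qquad
P\dot\ell_\theta=-E\{\omega(W-h_0(Z))h_0(Z)\}=0,
\]
which is (\ref{info}). So the two properties recorded in section~2.1 place
no further restriction on these models. Checking R1, S1, S2, E1 and
(\ref{ident}) for them is a separate matter from the general theorem, and
is the subject of sections~4 and~6 of \cite{ck}.

\section{Future Work}
A rate for the coverage error of the credible sets would seem to require
versions of R1, E1 and (\ref{ident}) with explicit tail probabilities. We
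have also not determined whether the rate $n^{1/2}\lambda_n^2$ in
(\ref{tv}) is attained in the two examples.

\section{Appendix}
We first give a technical tool, which turns a statement about all random
sequences into a uniform one.

\medskip
\textsc{T1.} Let $A_n$ be nonempty random subsets of $\Theta$ and let
$Z_n(\theta)\in[0,\infty]$. Suppose that $1\{\theta\in A_n\}$ and
$Z_n(\theta)$ are jointly measurable in the data and $\theta$. If
$Z_n(\tth)=O_P(1)$ for every random sequence with $\tth\in A_n$, then
$\sup_{A_n}Z_n=O_P(1)$. The same holds with $o_P(1)$ in both places.

\begin{proof}
Apply the hypothesis to a sequence $\tth\in A_n$ with
$Z_n(\tth)\ge\frac12\min(n,\sup_{A_n}Z_n)$. The supremum is measurable,
and $\tth$ can be chosen measurably, by the projection and selection
theorems \cite[chapter~III]{cv}. These state that, for a complete
probability space $\Omega$, a jointly measurable subset of
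$\Omega\times\R^d$ has a measurable projection on $\Omega$ and admits a
measurable selection over that projection.
\end{proof}

Next we prove the increment bound. Define
\[
\sth=\theta_0+\Io^{-1}\Pn\lo,\qquad
Q_n(\theta)=-\tfrac12(\theta-\sth)^T\Io(\theta-\sth),
\]
so that $\nabla Q_n(\theta)=\Pn\lo-\Io(\theta-\theta_0)$.

\begin{lemma}\label{incr}
Let $s=s_n$ and $t=t_n$ be consistent random sequences, and put
$a_n=\lambda_n+\|s-\theta_0\|+\|t-\theta_0\|$. Then
\[
\Delta_n(t)-\Delta_n(s)=Q_n(t)-Q_n(s)+O_P(\|t-s\|\,a_n^2).
\]
\end{lemma}

\begin{proof}
By symmetry in $s$ and $t$, it is enough to bound the left side from
below. Write $\hat\eta=\hat\eta_s$. By R1,
$d(\hat\eta,\eta_0)+\lambda_nJ(\hat\eta)=O_P(a_n)$. In particular, with
probability tending to one, all arguments below lie in the neighborhoods
of section~2. Since $\hat\eta$ attains the maximum in (\ref{pl}) at $s$,
and $\eta_t(s,\hat\eta)$ is a competitor at $t$,
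\begin{equation}\label{lower}
\Delta_n(t)-\Delta_n(s)\ge
\Pn\{\ell(t,s,\hat\eta)-\ell(s,s,\hat\eta)\}
-\lambda_n^2\{J^2(\eta_t(s,\hat\eta))-J^2(\hat\eta)\}.
\end{equation}
Factoring the difference of squares and using (\ref{pen}), we get
\begin{equation}\label{penbd}
\lambda_n^2|J^2(\eta_t(s,\hat\eta))-J^2(\hat\eta)|
\lesssim\|t-s\|\,(\lambda_n+\lambda_nJ(\hat\eta))^2=O_P(\|t-s\|\,a_n^2).
\end{equation}

Now let $v$ lie on the segment from $s$ to $t$. Taylor expansion, in the
first argument and then in the second, gives
\[
\Pn\dot\ell(v,s,\hat\eta)=\Pn\dot\ell(\theta_0,\theta_0,\hat\eta)
+\Pn\dot\ell_\theta(\theta_0,\theta_0,\hat\eta)(s-\theta_0)
+\Pn\ddot\ell(\theta_0,s,\hat\eta)(v-\theta_0)+O_P(a_n^2).
\]
The remainder is uniform in $v$, since by S1 its norm is
$\lesssim a_n^2\,\Pn F$. In each of the three coefficients write
$\Pn=P+n^{-1/2}\Gn$. Apply S2 and (\ref{info}) to the first part, and E1
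to the second. By (\ref{orders}),
\begin{alignat*}{2}
\Pn\dot\ell(\theta_0,\theta_0,\hat\eta)-\Pn\lo
&=O_P(a_n^2+n^{-k/(2k+1)}a_n)&&=O_P(a_n^2),\\
\Pn\dot\ell_\theta(\theta_0,\theta_0,\hat\eta)
&=O_P(a_n+n^{-1/2})&&=O_P(a_n),\\
\Pn\ddot\ell(\theta_0,s,\hat\eta)+\Io
&=O_P(a_n+n^{-1/2})&&=O_P(a_n).
\end{alignat*}
The last line also uses
$\|P\ddot\ell(\theta_0,s,\hat\eta)-P\ddot\ell(\theta_0,\theta_0,\hat\eta)\|
\lesssim\|s-\theta_0\|\,PF$, from S1. Hence, uniformly in $v$,
\[
\Pn\dot\ell(v,s,\hat\eta)=\nabla Q_n(v)+O_P(a_n^2).
\]
Integrating along the segment shows that the first term on the right of
(\ref{lower}) equals $Q_n(t)-Q_n(s)+O_P(\|t-s\|\,a_n^2)$. With
(\ref{penbd}), this is the required lower bound.
\end{proof}

\begin{proof}[Proof of theorem~\ref{expand}]
We have $\sth-\theta_0=O_P(n^{-1/2})=O_P(\lambda_n)$. So $\sth\in\Theta$
with probability tending to one, and lemma~\ref{incr} applies with
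$s=\sth$ and $t=\hth$. Put $b_n=\|\hth-\sth\|=o_P(1)$, so that
$a_n=O_P(\lambda_n+b_n)$. Since $\Delta_n(\hth)\ge\Delta_n(\sth)$ and
$Q_n(\sth)=0$,
\[
b_n^2\lesssim-Q_n(\hth)\le O_P\bigl(b_n(\lambda_n^2+b_n^2)\bigr).
\]
Thus $b_n\le O_P(\lambda_n^2)+o_P(1)\,b_n$, and therefore
$b_n=O_P(\lambda_n^2)$. This is (\ref{mle}).

Next apply the lemma with $s=\hth$ and $t=\tth$. Now
$a_n=O_P(\lambda_n+w_n)$, so its error term is
$O_P(\lambda_n^2w_n+w_n^3)$. Moreover,
\[
Q_n(\tth)-Q_n(\hth)=-\tfrac12(\tth-\hth)^T\Io(\tth-\hth)
-(\tth-\hth)^T\Io(\hth-\sth),
\]
and the last term is $O_P(\lambda_n^2w_n)$. Multiplying by $n$ gives
(\ref{quad}).
\end{proof}

\begin{proof}[Proof of theorem~\ref{main}]
Throughout, $\theta$ and $u$ are related by
$u=\sqrt n\,\Io^{1/2}(\theta-\hth)$, and sets of $\theta$ are identified
with the corresponding sets of $u$. By (\ref{ident}), $\hth$ is
consistent, so $1/\rho(\hth)=O_P(1)$. The density $\pi_n$ is proportional
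to
\[
f_n(u)=\frac{\rho(\theta)}{\rho(\hth)}\,e^{n\Delta_n(\theta)}
\quad\text{for }\theta\in\Theta,\qquad f_n(u)=0\quad\text{otherwise}.
\]
It is enough to prove that, for each $m\ge0$,
\begin{equation}\label{goal}
\int_{\R^d}(1+\|u\|)^m\,\bigl|f_n(u)-e^{-\|u\|^2/2}\bigr|\,du=O_P(\en).
\end{equation}
Indeed, the case $m=0$ gives $\int f_n=(2\pi)^{d/2}+O_P(\en)$. Dividing by
this integral turns (\ref{goal}) into (\ref{tv}), which implies
(\ref{cdf}). We split the integral in (\ref{goal}) along the set
\[
A_n=\bigl\{\theta\in\Theta:\ \Delta_n(\theta)\ge-n^{-1/2}
\ \text{ or }\ \|u\|\le n^{1/4}\bigr\},
\]
which contains $\hth$.

\emph{On $A_n$.} Every random sequence $\tth\in A_n$ is consistent. To see
this, replace $\tth$ by $\hth$ whenever $\Delta_n(\tth)<-n^{-1/2}$. This
moves it by $O(n^{-1/4})$, and the new sequence is consistent by
(\ref{ident}).

Put $R_n(u)=\log f_n(u)+\|u\|^2/2$. Along every random sequence in $A_n$,
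expansion (\ref{quad}) gives
\[
R_n(u)=O_P(\en\|u\|+n^{-1/2}\|u\|^3).
\]
The prior has been absorbed in the first term, since $\log\rho$ is
Lipschitz near $\theta_0$ and $n^{-1/2}=O_P(\en)$. Apply T1 to
$n^{-1/2}\|u\|$ and to $|R_n(u)|/(\en\|u\|+n^{-1/2}\|u\|^3)$, with
$0/0=0$. We obtain $K_n=O_P(1)$ such that
\[
\sup_{A_n}n^{-1/2}\|u\|=o_P(1),\qquad
|R_n(u)|\le K_n(\en\|u\|+n^{-1/2}\|u\|^3)\quad\text{on }A_n.
\]
Since also $\en=o_P(1)$, we have $|R_n(u)|\le1+\|u\|^2/4$ on all of $A_n$,
with probability tending to one. The inequality $|e^x-1|\le|x|e^{|x|}$ then
gives
\[
\bigl|f_n(u)-e^{-\|u\|^2/2}\bigr|
\le K_n(\en\|u\|+n^{-1/2}\|u\|^3)\,e^{1-\|u\|^2/4}\quad\text{on }A_n.
\]
So $A_n$ contributes $O_P(\en+n^{-1/2})=O_P(\en)$ to (\ref{goal}).

\emph{Off $A_n$.} Here $f_n(u)\le e^{-\sqrt n}\rho(\theta)/\rho(\hth)$ for
$\theta\in\Theta$. As $\Theta$ is bounded and $\rho$ integrates to one,
$f_n$ contributes $O_P(n^{(m+d)/2}e^{-\sqrt n})$. Because $\theta_0$ is
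interior to $\Theta$, the set $A_n$ contains the whole ball
$\|u\|\le n^{1/4}$ with probability tending to one. Outside that ball,
$e^{-\|u\|^2/2}\le e^{-\sqrt n/4}e^{-\|u\|^2/4}$, so the Gaussian term
contributes $O(e^{-\sqrt n/4})$. Both contributions are $o_P(n^{-1/2})$,
and (\ref{goal}) follows.
\end{proof}

\begin{proof}[Proof of corollary~\ref{moments}]
By (\ref{tv}) with $m=2$, the mean of $\pi_n$ is $O_P(\en)$ and its
covariance matrix is the identity plus $O_P(\en)$. Substitute
$\theta=\hth+n^{-1/2}\Io^{-1/2}u$, and invert the covariance matrix using
$\en=o_P(1)$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{quant}]
For (i), apply (\ref{tv}) with $m=0$ to the set
$\{u:\Io^{-1/2}u\le\kappa_{n\alpha}\}$. When $d=1$, use that $G^{-1}$ is
Lipschitz near $\alpha$.

For (ii), part (i) and the hypothesis show that $\kappa_{n\alpha}$ tends
in probability to a constant $\kappa$ with $G(\kappa)=\alpha$. By
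(\ref{mle}), $T_n$ converges in law to $G$. Hence the event
$E_n=\{T_n\le\kappa_{n\alpha}\}$ has probability tending to $\alpha$.

Let $p<1$ be the total mass of the atoms of $P$. The law of the sample is
nonatomic outside the event that every observation falls in an atom, and
this event has probability $p^n\to0$. A finite nonatomic measure takes
every value between zero and its total mass \cite{si}. So for large $n$
there is an event $D_n$ of probability $|P(E_n)-\alpha|$, contained in
$E_n$ if $P(E_n)>\alpha$ and disjoint from $E_n$ otherwise. On $D_n$, set
$\hat\kappa_{n\alpha}=T_n-(1,\dots,1)^T$ in the first case and
$\hat\kappa_{n\alpha}=T_n$ in the second. Off $D_n$, set
$\hat\kappa_{n\alpha}=\kappa_{n\alpha}$. Then
$P(T_n\le\hat\kappa_{n\alpha})=\alpha$, and
$\hat\kappa_{n\alpha}=\kappa_{n\alpha}$ with probability tending to one.
\end{proof}

\begin{thebibliography}{99}
\bibitem{as} Andresen, A. and Spokoiny, V. (2014). Critical dimension in
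profile semiparametric estimation. \emph{Electron. J. Stat.} \textbf{8}.
arXiv:1303.4640.

\bibitem{by} Bickel, P. J. and Yahav, J. A. (1969). Some contributions to
the asymptotic theory of Bayes solutions. \emph{Z. Wahrsch. Verw. Gebiete}
\textbf{11} 257--276.

\bibitem{bs} Bonnans, J. F. and Shapiro, A. (2000). \emph{Perturbation
Analysis of Optimization Problems}. Springer, New York.

\bibitem{cv} Castaing, C. and Valadier, M. (1977). \emph{Convex Analysis
and Measurable Multifunctions}. Lecture Notes in Math. \textbf{580}.
Springer, Berlin.

\bibitem{ck} Cheng, G. and Kosorok, M. R. (2007). The penalized profile
sampler. arXiv:math/0701540. Published in \emph{J. Multivariate Anal.}
\textbf{100} (2009) 345--362. Our numbering and comments refer to the
arXiv version of January 2007.

\bibitem{cka} Cheng, G. and Kosorok, M. R. (2008). Higher order
semiparametric frequentist inference with the profile sampler.
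\emph{Ann. Statist.} \textbf{36} 1786--1818.

\bibitem{ckb} Cheng, G. and Kosorok, M. R. (2008). General frequentist
properties of the posterior profile distribution. \emph{Ann. Statist.}
\textbf{36} 1819--1853.

\bibitem{ch} Chernozhukov, V. and Hong, H. (2003). An MCMC approach to
classical estimation. \emph{J. Econometrics} \textbf{115} 293--346.

\bibitem{ks} Katsevich, A. and Spokoiny, V. (2025). A unified theory of
the high-dimensional Laplace approximation with application to Bayesian
inverse problems. arXiv:2509.07952.

\bibitem{lkf} Lee, B. L., Kosorok, M. R. and Fine, J. P. (2005). The
profile sampler. \emph{J. Amer. Statist. Assoc.} \textbf{100} 960--969.

\bibitem{mi} Miller, J. W. (2021). Asymptotic normality, concentration,
and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.}
\textbf{22}. arXiv:1907.09611.

\bibitem{mv99} Murphy, S. A. and van der Vaart, A. W. (1999). Observed
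information in semi-parametric models. \emph{Bernoulli} \textbf{5}
381--412.

\bibitem{mv00} Murphy, S. A. and van der Vaart, A. W. (2000). On profile
likelihood. \emph{J. Amer. Statist. Assoc.} \textbf{95} 449--465.

\bibitem{ps} Panov, M. and Spokoiny, V. (2015). Finite sample
Bernstein--von Mises theorem for semiparametric problems.
\emph{Bayesian Anal.} \textbf{10}. arXiv:1310.7796.

\bibitem{ro} Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems
from Stein's method. arXiv:2609.37939.

\bibitem{si} Sierpi\'nski, W. (1922). Sur les fonctions d'ensemble
additives et continues. \emph{Fund. Math.} \textbf{3} 240--246.

\bibitem{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}.
Cambridge University Press.

\bibitem{ycd} Yang, Y., Cheng, G. and Dunson, D. B. (2015). Semiparametric
Bernstein--von Mises theorem: second order studies. arXiv:1503.04493.
\end{thebibliography}

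\end{document}
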